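# Learning Nash Equilibria without a Common Clock, at a Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rule for learning approximate Nash equilibria when each player sees only her own noisy payoffs. The players have no identifiers, no shared randomness and no common clock, and their memories may start in arbitrary states. Earlier payoff-based rules either restrict the structure of the game, or synchronize the players and search through exponentially many profiles. We prove that, for every class of games closed under fixing some players' strategies, any centralized learner can be converted into such a rule at a polynomial overhead in rounds and in computation. In particular, general-sum polymatrix games and bounded-degree graphical games are learned in polynomially many rounds. Equilibrium is restored at the same cost after any unannounced change. We also show that the closure assumption cannot be dropped.

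## 1 Introduction and Contribution

### 1.1 Repeated Games with Bandit Feedback

We consider a game with $n\le N$ players, each having $K\ge2$ actions, and mean payoffs $u_i:[K]^n\to[0,1]$. In round $t$, player $i$ chooses a mixed strategy $\pi_i(t)$ and draws an action $a_i(t)$ from it, independently of the others. She then observes a payoff $r_i(t)\in[0,1]$ and nothing else. Given the whole past and the joint action $a(t)$, this payoff has mean $u_i(a(t))$. The noise is otherwise arbitrary.

For a mixed profile $x$, the *payoff vector* and the *gap* of player $i$ are
$$v_i(x)=\big(u_i(k,x_{-i})\big)_{k\in[K]},\qquad g_i(x)=\max_k v_i(x)_k-\langle x_i,v_i(x)\rangle .$$
The profile $x$ is an *$\varepsilon$-equilibrium* if $g_i(x)\le\varepsilon$ for all $i$. All norms are sup-norms.

### 1.2 No Common Clock

A *rule* is a randomized automaton. Its state determines the player's mixed strategy, and is updated from her action, her payoff and private coins. All players run the same rule, which may depend on $N$ and $K$. It receives neither the index $i$ nor the round number $t$.

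**The initial states are arbitrary.** The players may therefore have started at different times, or may hold stale data from another game.

They cannot simply synchronize first. A player whose payoff does not depend on the others never receives any signal. More generally, the influence of one player on another can be one-way, arbitrarily weak, or present at only one of exponentially many profiles.

### 1.3 Learning an Equilibrium

Our benchmark is a centralized learner. An *$(\varepsilon,Q)$-learner* for a class $\mathcal G$ of games is told the number of players. It adaptively queries at most $Q$ joint actions and sees every player's payoff, under the noise model above. In every game of $\mathcal G$, it must output an $\varepsilon$-equilibrium with probability at least $2/3$.

A *restriction* of a game is obtained by choosing a nonempty set $C$ of players, fixing mixed strategies for the others, and numbering the members of $C$ in any order. A class is *hereditary* if it contains all restrictions of its games. Polymatrix games, bounded-degree graphical games, anonymous games, potential games and the class of all games are hereditary.

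The question is whether a rule without a clock can come within a polynomial factor of the best centralized learner.

### 1.4 Related Work

Uncoupled dynamics, in which players ignore one another's payoff functions, were studied by Hart and Mas-Colell [13]. The regret testing rule of Foster and Young [8] uses only a player's own payoffs and approaches equilibrium in two-player games. Germano and Lugosi [9] extended it to generic $n$-player games. Both rules use common testing periods and search at random among mixed profiles. Babichenko [2] gave a finite-memory rule for generic games with exact payoffs. Yongacoglu et al. [20] showed that every game has a path to equilibrium along which satisfied players stay put. Kiremitci et al. [16] learn equilibria with the help of an explicit one-bit broadcast.

More is known under structural assumptions, such as monotonicity [5]. Synchronization has been avoided in potential games [17], in interdependent games with a pure equilibrium [22], and in weakly acyclic games [21]. The last paper singles out synchronization as a limitation of regret testing. Jaggard et al. [15] allow arbitrary initial states, for pure equilibria and observed actions. On the complexity side, general games need exponential time [12, 18], while a centralized learner handles concisely represented games with polynomially many queries [10].

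We use several known devices. Signalling through payoffs is standard in multi-player bandits [4]. Huang, Combes and Trinh [14] remove the dependence on the weakest arm by signalling only on an arm certified by sampling, shared through time division. Step 2 below treats its channels in the same way. We also use synchronization words [3], random access [1], and refractory periods as in excitable media [11]. Our guarantee is a form of self-stabilization [7], close to the loose version of [19].

### 1.5 Our Contribution

Table 1 lists the closest payoff-based rules. They leave two issues: (i) the rules that reach mixed equilibria of unstructured games need synchronized players, and (ii) none has a convergence time within a polynomial factor of centralized learning.

| Rule | Games | Synchronization | Time |
|---|---|---|---|
| Foster and Young [8] | two players | needed | random search over profiles |
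| Germano and Lugosi [9] | generic | needed | random search over profiles |
| Young [22] | interdependent, with a pure equilibrium | not needed | no polynomial bound |
| Yongacoglu et al. [21] | weakly acyclic | not needed | no polynomial bound |
| This work | any hereditary class | not needed | $\tilde O(Q)\cdot\mathrm{poly}(N,K,1/\varepsilon)$ |

*Table 1: Payoff-based rules for learning Nash equilibria.*

Theorem 1 resolves both issues. The rule reaches a $2\varepsilon$-equilibrium from arbitrary initial states, with no genericity assumption and no lower bound on the influence between players. It is computationally efficient whenever the learner is. The polynomial has a large degree, which we have not optimized, so this is a result about complexity and not a practical algorithm.

## 2 Algorithm and Analysis

Each player keeps a *base strategy* $x_i$ and is *listening*, *active* or *resting*. She plays $x_i$ unless she is active. A dissatisfied listener occasionally *launches a repair*. The repair makes her satisfied and leaves every satisfied player almost satisfied. Anyone noticeably affected along the way is recruited and adopts the launcher's clock until the repair ends. Hence $N$ repairs that do not overlap are enough.

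**Parameters.** The rule takes a confidence level $\delta$, an integer horizon $H$ and a number $\kappa\in(0,1/2]$. Set
$$\theta=\frac\varepsilon6,\quad G=\Big\lceil\frac{2NK}{\theta}\Big\rceil,\quad \eta=\frac{\theta}{24N^4},\quad \beta=\frac{\kappa}{3N^4},\quad m=\Big\lceil\frac{3N^3}{\kappa}\Big\rceil,\quad S=m(N^3+1).$$
Let $w\ge2$ be the smallest integer such that
$$8NK(S+1)^2w^2H\,e^{-w\eta^2/(2G^2)}\le\delta. \tag{1}$$

All stored strategies lie in the set $\mathcal X$ of distributions on $[K]$ whose entries are positive multiples of $1/G$. Appendix B converts the learner into a subroutine `Solve` that makes exactly $Q'=\tilde O(Q+NK/\varepsilon^2)$ queries and returns strategies in $\mathcal X$. We say that `Solve` *errs* if its output is not an $(\varepsilon+2\theta)$-equilibrium. This has probability at most $\beta$.

**Estimates.** Each player replaces her payoff by a coin with that mean, so we assume $r_i(t)\in\{0,1\}$. When $\pi_i(t)\in\mathcal X$, she forms
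$$Y_i(t)_k=r_i(t)\,\mathbf 1\{a_i(t)=k\}/\pi_i(t)_k\in[0,G].$$
This vector has conditional mean $v_i(\pi(t))$. In other rounds she sets $Y_i(t)=0$.

She remembers the last $w$ of these vectors. For a word $\sigma\in\{\pm1\}^w$, at the end of round $t$ she can compute
$$\hat v_i[\sigma]=\frac1w\sum_{h=1}^w\sigma_hY_i(t-w+h).$$
We write $\hat v_i$ when $\sigma$ is the all-ones word, and $\hat g_i=\max_k(\hat v_i)_k-\langle x_i,\hat v_i\rangle$. Only the all-ones word and the $S$ words of Step 1 are used.

An estimate is *accurate* if it is within $\eta$ of the same expression with $Y_i(\cdot)$ replaced by $v_i(\pi(\cdot))$. When we say that estimates are accurate during a period, we refer to all windows inside that period in which the player's own strategy stays in $\mathcal X$.

**Repairs.** A repair follows a fixed timetable of $S$ *slots*. Each slot is made of *blocks* of $w$ rounds, and there are $L$ blocks in total. An active player holds her position in the timetable and a random label in $[m]$.

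Slot $s$ moves the profile from $z^{s-1}$ to $z^s$, starting from $z^0=x$. Player $i$ stores only her own coordinates $z_i^0,z_i^1,\dots$. For a player who is still listening, we define $z^s_i=x_i$.

A round is *calm* if everyone is listening and nobody was active in the last $w$ rounds, this one included. A repair launched at the end of a calm round is *isolated* for as long as there is no other launch, the labels are distinct, and estimates are accurate.

### 2.1 Step 1: Recruiting Players without a Clock

The rule contains fixed words $\sigma^1,\dots,\sigma^S\in\{\pm1\}^w$ such that
$$\Big|\sum_{h\in I}\sigma^s_h\Big|\le\eta w\ \text{ for every interval }I,\qquad \Big|\sum_h\sigma^s_h\sigma^{s'}_{h+d}\Big|\le\eta w\ \text{ unless }s'=s\text{ and }d=0. \tag{2}$$
The second sum runs over all $h$ for which both factors are defined. Such words are constructed in Appendix A.1.

Each slot $s$ has one *announcement* block. In its $h$-th round, an active player plays $z_i^s$ if $\sigma^s_h=1$ and $z_i^{s-1}$ otherwise. In every other block, her strategy is constant. A listener affected by the move sees $\sigma^s$ in her payoffs, and this tells her the exact position in the timetable.

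The launch probability $p$ below is set in Section 2.5. The flag *pending* and the set $\mathrm{Heard}_i$ are used in Steps 2 and 3.

> **Algorithm 1: `Listen`** (at the end of each listening round)
>
> 1. If $\|\hat v_i[\sigma^s]\|>4\eta$ for some $s$, take the smallest such $s$, call `Join`$(s)$, and enter `Repair` just after the announcement of slot $s$. The player is *recruited*.
> 2. Otherwise, if $\hat g_i>\varepsilon+4\theta$ and a coin of bias $p$ shows heads, call `Join`$(0)$ and start `Repair`. This is a *launch*.
>
> `Join`$(s)$: become active and pending, draw a uniform label in $[m]$, and set $z_i^0=\dots=z_i^s=x_i$ and $\mathrm{Heard}_i=\emptyset$.

**Lemma 1.** *In an isolated repair:*

*(i) All active players hold the same position. Recruitment happens only at the end of the announcement of a slot $s$ with $z^s\ne z^{s-1}$.*

*(ii) A listener who is not recruited in slot $s$ satisfies $\|v_i(z^s)-v_i(z^{s-1})\|\le12\eta$.*

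*(iii) After the repair ends, nobody is recruited before the next launch, as long as estimates are accurate.*

### 2.2 Step 2: Communication over Past Moves

The players never search for a channel. They reuse the moves that someone has already noticed.

In slot $s$, only the members of a set $C_s$, chosen in Step 3, change strategy. At the end of the slot, each active player estimates $v_i(z^{s-1})$ and $v_i(z^s)$ and stores the results as $\mathrm{before}_i[s]$ and $\mathrm{after}_i[s]$. A player outside $C_s$ *hears* slot $s$ if these differ by more than $4\eta$.

For the analysis, we then draw an edge from every member of $C_s$ to her. Let $A(i)$ be the set of *ancestors* of $i$, meaning the active players with a path to $i$, including $i$ herself. A *component* is a strongly connected component of this graph.

A past move can be replayed exactly. Active players remember their part of it, and listeners are still playing theirs.

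> **Algorithm 2: `Or`$(f_i)$** (for an active player holding a bit $f_i$, in slot $s$)
>
> Repeat $N$ times, for $s'=1,\dots,s-1$:
>
> 1. For one block, play $z_i^{s'}$ if $f_i=1$ and $z_i^{s'-1}$ otherwise.
> 2. If $s'\in\mathrm{Heard}_i$ and $\|\hat v_i-\mathrm{before}_i[s']\|>2\eta$, set $f_i\gets1$.
>
> Return $f_i$.

**Lemma 2.** *Consider slot $s$ of an isolated repair. Suppose that, for each $s'<s$, the set $C_{s'}$ is empty or was a component at the start of slot $s'$, and that $z^{s'}$ and $z^{s'-1}$ agree outside $C_{s'}$. Then `Or` returns to each active player $i$ the logical OR of the inputs of $A(i)$.*

The subroutine `Share` transmits strings of $B=NK\lceil\log_2(G+1)\rceil$ bits, which is enough for every message below. For each label in turn, it calls `Or` $B+1$ times. The holder of that label inputs a $1$ followed by her string, and everyone else inputs zeros. By Lemma 2, each active player learns the labels and strings of exactly her ancestors.

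### 2.3 Step 3: Repairing the Profile

A component is *ready* if it contains a pending player and none of its ancestors outside it is pending. The labels take turns. A ready component whose turn has come solves its own restricted game while everyone else holds still.

> **Algorithm 3: `Repair`** (for an active player $i$)
>
> For $s=1,\dots,S$:
>
> 1. *Select.* Call `Share` to learn $A(i)$, then `Share` the number $|A(i)|$ and the pending flag. The component of $i$ is $\{j\in A(i):|A(j)|=|A(i)|\}$. Let $C_s$ be the component containing the label $1+(s\bmod m)$ if it exists and is ready, and let $C_s=\emptyset$ otherwise. The holder of that label leads $C_s$.
> 2. *Solve.* The leader runs `Solve` for the members of $C_s$, ordered by label. For each of the $Q'$ queries:
>    - the leader sends the query with `Share`;
>    - for one block, members play their queried actions and everyone else plays $z_i^{s-1}$;
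>    - members `Share` their first payoff of that block.
>
>    The leader then sends the output with `Share`. Members take their part of it as $z_i^s$, and everyone else sets $z_i^s=z_i^{s-1}$.
> 3. *Announce.* Play the announcement block of slot $s$.
> 4. *Calibrate.* Play $z_i^{s-1}$ for one block and set $\mathrm{before}_i[s]\gets\hat v_i$. Play $z_i^s$ for one block and set $\mathrm{after}_i[s]\gets\hat v_i$.
> 5. *Update.* If $i\in C_s$, stop being pending. Otherwise, if $\|\mathrm{after}_i[s]-\mathrm{before}_i[s]\|>4\eta$, add $s$ to $\mathrm{Heard}_i$ and become pending.
>
> Finally, set $x_i\gets z_i^S$.

Every active player takes part in every call of `Share`, sending zeros if she has nothing to say. She only needs to know whether she herself belongs to $C_s$. The timetable is therefore fixed in advance, and $L=O(Q'mBNS^2)$.

The procedure must also be defined on corrupted data. If a message or a stored value is invalid, the player substitutes a fixed valid one, and `Solve` is cut off at its time bound. Her position always advances by one per round.

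**Lemma 3.** *While a repair is isolated, it runs `Solve` at most $N^3$ times. Suppose that it stays isolated to the end and that no run errs. Let $x$ and $x'$ be the base profiles before and after it. Then*
$$g_i(x')\le\max\{g_i(x),\,\varepsilon+2\theta\}+\theta/N\quad\text{for every player }i,$$
*and the launcher $j$ satisfies $g_j(x')\le\varepsilon+2\theta+\theta/N$.*

### 2.4 Step 4: Recovery from Arbitrary States

Overlapping repairs or corrupted memories can recruit players at wrong positions. These players can recruit others in turn, and so on indefinitely. We do not try to detect this. Instead, a player who finishes `Repair` rests for
$$R=NLw+(N+1)w$$
rounds, during which she ignores all signals. Let $D=2R$.

**Lemma 4.** *Consider $D$ consecutive rounds, starting from arbitrary states. If there is no launch at the end of any of them, and estimates are accurate during them, then the next round is calm.*

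### 2.5 Putting it all Together

Set $p=\kappa/(12N^2D)$.

> **Algorithm 4: Proposed rule**
>
> - *Listening:* play $x_i$ and apply `Listen`.
> - *Active:* play the next round of `Repair`. When it ends, rest for $R$ rounds.
> - *Resting:* play $x_i$ and decrease a timer whose value is at most $R$. When it reaches zero, listen.

Call round $t$ *settled* if $\pi(t)$ is a $2\varepsilon$-equilibrium and $\pi(t)=\pi(t-1)$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. Let $\mathcal G$ be a hereditary class with an $(\varepsilon,Q)$-learner, and put*
$$P=(Q+NK/\varepsilon^2)\,N^{31}K^3\varepsilon^{-4}.$$
*The following hold for every game in $\mathcal G$ and all initial states.*

*(i) Take any $H$, and $\kappa=1/2$. With probability at least $1-\delta$, all but $\tilde O(P)$ of the first $H$ rounds are settled.*

*(ii) Take $\kappa=\delta/4$, and $H$ as specified in the proof. There is $W=\tilde O(P\delta^{-4})$ such that each round $t\ge W$ is settled with probability at least $1-\delta$.*

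*Here $\tilde O$ hides polylogarithmic factors in $N,K,Q,1/\varepsilon,1/\delta$ and, in (i), $H$. Each player's memory and computation per round are polynomial in $N$, $K$, $Q$, $1/\varepsilon$, $1/\kappa$, $\ln(H/\delta)$ and the running time of the learner.*

Conversely, a centralized learner can simulate any rule with one query per round. So a hereditary class is learnable in $\mathrm{poly}(N,K,1/\varepsilon)$ rounds without a clock **if and only if** it is learnable centrally with polynomially many queries.

## 3 Consequences

**Changing games.** Suppose that an adversary intervenes at most $J$ times in $H$ rounds, without warning. Each time, it may overwrite memories, add or remove players, and replace the game by any other game of $\mathcal G$. Apply Theorem 1(i) after each intervention, conditionally on the past, to the play that would follow without further interventions. With probability at least $1-(J+1)\delta$, all but $(J+1)\tilde O(P)$ rounds are settled for the game then being played.

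**All games.** Estimating each payoff to within $\varepsilon/2$ gives a learner with $Q=O(K^N\varepsilon^{-2}\ln(NK^N))$. Every finite game is therefore learned without a clock in time linear in the size of its payoff table, up to a factor $\mathrm{poly}(N,K,1/\varepsilon)$. Players with fewer than $K$ actions can duplicate one.

**Concise games.** The next lemma is a version, for noisy payoffs, of the halving argument of Goldberg and Roth [10].

**Lemma 5.** *Suppose that, for each $n\le N$, the $n$-player games of $\mathcal G$ lie in a linear space of dimension at most $d$. Then $\mathcal G$ has an $(\varepsilon,Q)$-learner with $Q=\tilde O(dNK/\varepsilon^2)$.*

Each form of payoff below is preserved by averaging over some players' actions, so each class is hereditary.

| Class | Form of $u_i$ | Bound on $d$ |
|---|---|---|
| Polymatrix games ($q=2$), graphical games of degree $q-1$ | sum of functions of at most $q$ players' actions | $N(NK)^q$ |
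| Player-specific congestion games on $K$ resources | function of $a_i$ and the number of players choosing $a_i$ | $N^2K$ |
| Anonymous games | function of $a_i$ and the number of players choosing each action | $KN^{K+1}$ |

These classes are learned in polynomially many rounds, for fixed $q$ in the first case and fixed $K$ in the third. No player needs to know her neighbours.

**Computation.** For fixed $K$ and $\varepsilon$, an $\varepsilon$-equilibrium of a given anonymous game can be computed in time polynomial in the number of players [6]. Applying this algorithm to estimated payoffs gives an efficient learner. Theorem 1 then gives a rule that is polynomial in both rounds and computation.

**The role of heredity.** Without closure under restrictions, the overhead can be exponential.

**Lemma 6.** *There is a constant $\varepsilon>0$ and, for each $n$, a class of two-action games with $n+1$ players, closed under renumbering, with the following properties. The class has a $(0,4)$-learner. Any rule that plays an $\varepsilon$-equilibrium in round $T$ with probability at least $0.9$, in every game of the class, has $T=2^{\Omega(n)}$.*

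## 4 Conclusion

On hereditary classes of games, a coordinator, a common clock and a clean start together save at most a polynomial factor in learning a Nash equilibrium. The main tool is a repair procedure that synchronizes only the players it affects and communicates only through moves they have noticed. The rule still needs an upper bound on the number of players, and it assumes that everyone follows it and plays in every round. Relaxing these requirements and finding the true degree of the overhead remain open.

## A Proofs

### A.1 Technical results

We use two standard inequalities.

- *Azuma–Hoeffding.* If $\xi_1,\dots,\xi_w$ are martingale differences with $|\xi_h|\le c$, then $\mathbb P(|\sum_h\xi_h|>\eta w)\le2e^{-w\eta^2/(2c^2)}$.
- *Chernoff.* A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

We also use the following immediate fact. If a player's strategy is fixed and her payoff vector changes by at most $\Delta$, then her gap changes by at most $2\Delta$. In particular, at the end of a calm round with accurate estimates,
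$$|\hat g_i-g_i(x)|\le2\eta\le\theta. \tag{3}$$

**Proposition 1.** *Words satisfying (2) exist and can be computed in time polynomial in $S$ and $w$.*

*Proof.* Draw independent uniform signs, word by word and from left to right. In each sum of (2), every term is a sign or a product of two distinct signs, and the last-drawn sign is different for different terms. The terms are therefore independent uniform signs. There are at most $3S^2w^2$ sums, and each violates its bound with probability at most $2e^{-w\eta^2/2}$. By (1), these probabilities add up to less than one.

Given any prefix of the draws, the undetermined terms of each sum remain independent and uniform. The conditional exponential moments are thus explicit products, and the method of conditional expectations finds the words. ∎

### A.2 Proof of Lemma 1

We argue by induction on the round. Suppose that (i) has held so far, and regard the $w$ rounds before the launch as a block. The profile is then constant in each block that is not an announcement.

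Fix a listener $i$ and an action $k$. In the $h$-th round of any block,
$$v_i(\pi(\cdot))_k=\alpha+\lambda\sigma_h^{s'},\qquad \alpha\in[0,1],\quad|\lambda|\le\tfrac12 .$$
Here $2\lambda=v_i(z^{s'})_k-v_i(z^{s'-1})_k$ if the block is the announcement of slot $s'$, and $\lambda=0$ if it is not an announcement.

Consider her test with the word $\sigma^s$. Her window meets at most two blocks.

**The window is not the announcement of slot $s$.** The window and the blocks all have length $w$, so (2) applies to each overlap. Each block contributes at most $\eta+\eta/2$ in absolute value to the noiseless correlation. By accuracy, $|\hat v_i[\sigma^s]_k|\le4\eta$, and the test does not fire.

**The window is the announcement of slot $s$.** By (2) and accuracy, $|\hat v_i[\sigma^s]_k-\lambda|\le2\eta$. If the test fires, then $\lambda\neq0$ for some $k$, so $z^s\ne z^{s-1}$, and she joins at the correct position. If it does not fire, then $|\lambda|\le6\eta$ for every $k$. This proves (i) and (ii).

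For (iii), the last block of the repair plays $z^S$, which is the new base profile. Until someone becomes active, each later window therefore sees a constant profile. In such a window $\|\hat v_i[\sigma^s]\|\le2\eta$ for all $s$, so nobody is recruited. ∎

### A.3 Proof of Lemma 2

By Lemma 1, the active players run `Or` in step, and nobody joins during it. Consider a block that replays slot $s'$. Every player $j\notin C_{s'}$ plays $z_j^{s'-1}=z_j^{s'}$, whatever her bit. This includes listeners and players recruited after slot $s'$, for whom both strategies equal $x_j$. Hence the profile is $z^{s'-1}$ if all members of $C_{s'}$ hold $0$, and it is $z^{s'}$ if they all hold $1$.

**Ones travel only along edges.** If all members of $C_{s'}$ hold $0$, then $\hat v_i$ and $\mathrm{before}_i[s']$ estimate the same vector and differ by at most $2\eta$. So $i$ can switch to $1$ in this block only if she heard $s'$ and some $j\in C_{s'}$ holds $1$. In that case $j\to i$ is an edge.

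**Ones reach every descendant.** Let $U$ be the set of players holding $1$ at the start of one of the $N$ passes, and suppose that some edge leaves $U$. Among these edges, take an edge $j\to i$ created in the earliest slot, say $s'$.

The members of $C_{s'}$ are connected to one another by edges created before slot $s'$, and none of those edges leaves $U$. Since $j\in U$, we get $C_{s'}\subseteq U$. The block replaying $s'$ therefore has profile $z^{s'}$, and
$$\|\hat v_i-\mathrm{before}_i[s']\|\ge\|\mathrm{after}_i[s']-\mathrm{before}_i[s']\|-2\eta>2\eta .$$
So $i$ holds $1$ after this pass. Each pass thus enlarges $U$ until no edge leaves it, and $N$ passes suffice. ∎

### A.4 Proof of Lemma 3

**Each slot runs as described.** We use induction on $s$. Assume the hypothesis of Lemma 2 for slot $s$, so that `Share` works in this slot. If $j\in A(i)$, then $A(j)\subseteq A(i)$, with equality exactly when $i$ and $j$ lie in the same component. Each player therefore identifies her component and decides correctly whether it is $C_s$.

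The members of $C_s$ are ancestors of one another, so all queries, answers and outputs are delivered. Only they change strategy. This gives the hypothesis for slot $s+1$. The game queried by `Solve` is the restriction to $C_s$ with the other players fixed at $z^{s-1}$, and it belongs to $\mathcal G$.

Call slot $s$ a *move* if $C_s\neq\emptyset$. In any other slot $z^s=z^{s-1}$, so nobody is recruited, nobody hears the slot, and no pending flag changes.

**Number of moves.** Let $\Phi=\sum_{i\text{ active}}|A(i)|$. It is nondecreasing and lies in $\{1,\dots,N^2\}$. It increases whenever a player is recruited or gains an ancestor.

Consider the consecutive slots that start with a given value of $\Phi$. They all start with the same components. Suppose that a component $C$ moves in one of them and that $\Phi$ does not increase. Let $A(C)$ be the common ancestor set of its members.

After this move, nobody in $A(C)$ is pending. The members of $C$ have just cleared their flags. The other ancestors were not pending, because $C$ was ready. They did not hear the move, since they would then have gained an ancestor.

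Any component that moves next contains a pending player, so it is disjoint from $A(C)$. A player of $A(C)$ who heard that move would gain an ancestor. By induction, nobody in $A(C)$ is pending until $\Phi$ increases, and so $C$ does not move again until then.

There are thus at most $N$ moves for each value of $\Phi$, and at most $N^3$ in all.

**Nobody is pending at the end.** If somebody is pending, take a pending player with the fewest ancestors. Her component is ready. Within the next $m$ slots, either another component moves or her label's turn comes and her component moves.

Once nobody is pending, this remains true. So if somebody were pending at the end, each of the $N^3+1$ groups of $m$ consecutive slots would contain a move. This is impossible.

**Gaps.** A player who is never active keeps her strategy. By Lemma 1(ii), each move changes her gap by at most $24\eta$. The total change is at most $24N^3\eta=\theta/N$.

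A player who becomes active, such as the launcher, starts out pending. She must therefore belong to some $C_s$. Take the last such $s$. Since `Solve` did not err, $g_i(z^s)\le\varepsilon+2\theta$.

She hears no later slot, since otherwise she would be pending at the end. Each later move thus changes her payoff vector by at most $4\eta+2\eta$, and her gap by at most $12\eta$. Her final gap is at most $\varepsilon+2\theta+\theta/N$. ∎

### A.5 Proof of Lemma 4

Number the rounds $1,\dots,D$. Whatever a player's state, an active spell lasts at most $Lw$ rounds and is followed by $R$ rounds of rest. Each player therefore has at most one active spell meeting rounds $1,\dots,R$.

Removing these spells leaves at least $R-NLw=(N+1)w$ rounds, in at most $N+1$ intervals. One of these intervals contains $w$ consecutive rounds in which nobody is active.

The profile is constant during those $w$ rounds. At their end, (2) and accuracy give $\|\hat v_i[\sigma^s]\|\le2\eta$ for all $i$ and $s$, so nobody is recruited. There is no launch by assumption. Hence nobody is active in the next round either, and by induction nobody is active through round $D+1$.

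All rests are over by round $2R=D$. Round $D+1$ is therefore calm. ∎

### A.6 Proof of Theorem 1

**Accuracy.** Let $t^\star$ be the first round at whose end an estimate is inaccurate. The differences $Y_i(t)_k-v_i(\pi(t))_k$, set to zero when $\pi_i(t)\notin\mathcal X$, are martingale differences bounded by $G$. A union bound and (1) give
$$\mathbb P(t^\star\le Hw)\le2NK(S+1)Hw\,e^{-w\eta^2/(2G^2)}\le\delta/4 .$$
From now on we consider only what happens before the stopping time $t^\star$. We never condition on its value.

We may suppose that every player tosses her launch coin at the end of every round, whether or not she uses it. We order the tosses by round and then by player.

Call a round *busy* if it is one of the first $D$ rounds, or one of the $D$ rounds following a launch. By Lemma 4, every other round is calm.

**Incidents.** An *incident* is any of the following events:

- a launch at the end of a busy round, or a second launch in the same round;
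- during an isolated repair, the draw of a label already in use;
- during an isolated repair, an error of `Solve`.

*Claim. From any initial states, there are at most $N$ launches before the first incident. The probability that an incident occurs before $t^\star$ is at most $\kappa$.*

Before the first incident, each launch follows a calm round and starts an isolated repair. This repair ends before the next launch, since $Lw\le D$. By Lemma 1(iii), the base profile does not change between repairs.

By Lemma 3, after at most $N$ repairs, each player who launched one of them has gap at most $\varepsilon+3\theta$. By (3), her estimate in a calm round is at most $\varepsilon+4\theta$, so she does not launch again. The first $N+1$ launchers would therefore be distinct, which is impossible. This proves the first statement.

We now bound the probability that the first incident is of each type.

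For the first type, a head must occur among the first $ND$ tosses, or among the $N(D+1)$ tosses following one of at most $N$ launches. This has probability at most $(N+1)N(D+1)p\le4N^2Dp=\kappa/3$.

For the second type, there are at most $N$ repairs with at most $N$ draws each. Each draw repeats a label with probability at most $N/m$. The total is at most $N^3/m\le\kappa/3$.

For the third type, Lemma 3 shows that there are at most $N^4$ runs of `Solve`. Fix one and condition on the past at its start. Whether the repair is still isolated at the start of a query block is determined by the past. If it is, the first payoffs of the block have exactly the conditional means of the restricted game.

Define an ideal run that uses these payoffs while the repair is isolated, and fresh samples from the restricted game afterwards. This is a valid run of `Solve`, so it errs with probability at most $\beta$. It agrees with the real run if the repair is still isolated when the output is produced. The total is at most $N^4\beta=\kappa/3$, which proves the claim.

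**Statement (i).** Cut time into segments, each ending with the round of its first incident. In each segment, define incidents as if play had begun at the start of that segment. The claim holds from arbitrary states, so it applies to each segment conditionally on the past.

Let $c=\lceil\log_2(4/\delta)\rceil$. The probability that $c$ segments end before $t^\star$ is at most $2^{-c}\le\delta/4$. A segment has at most $N$ launches before its incident and at most $N$ more in its last round. So, outside this event, there are at most $F=2Nc$ launches before $t^\star$. There are then at most $(F+1)D$ busy rounds, with "busy" defined from the start of play.

Now consider a round that is neither busy nor settled. It is calm, so $\pi(t)=\pi(t-1)=x$, and some player has $g_i(x)>2\varepsilon=\varepsilon+6\theta$. Take the first such player. She is not recruited, because the profile is constant in her window. By (3), $\hat g_i>\varepsilon+4\theta$, so she launches if her coin shows heads.

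Each of these coins is selected before it is tossed, so they form an independent Bernoulli$(p)$ sequence. By the Chernoff bound, the probability that the first $\lceil8F/p\rceil$ of them contain at most $F$ heads is at most $e^{-F}\le\delta/4$.

Hence, with probability at least $1-\delta$, the number of unsettled rounds up to $H$ is at most
$$(F+1)D+\lceil8F/p\rceil=O(N^3cD).$$

**Statement (ii).** Let
$$W=\big(N+2+\lceil12N^2\kappa^{-1}\ln(N/\kappa)\rceil\big)D,\qquad H=W/w .$$
The ratio $D/w$ is an integer that does not depend on $w$ or $H$, so this definition is not circular. Since the initial states are arbitrary, it suffices to treat $t=W$. Larger $t$ follow by conditioning on the first $t-W$ rounds.

Each of the following events has probability at most $\kappa=\delta/4$:

1. $t^\star\le W$.
2. An incident occurs before $t^\star$.
3. Some coin shows heads in rounds $W-D,\dots,W-1$.
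4. Some player sees only tails in the first $\lceil p^{-1}\ln(N/\kappa)\rceil$ rounds that are not busy.

For the last event, note that whether a round is busy is determined before its coins are tossed.

Suppose that none of these events occurs. Then round $W$ is calm. There are at most $N$ launches and at most $(N+1)D$ busy rounds. By the choice of $W$, each player sees heads in some round before $W$ that is not busy.

If she launches in that round, Lemma 3 bounds her gap in round $W$ by $\varepsilon+3\theta$. If she does not, her gap in that round is at most $\varepsilon+5\theta$ by (3). Lemma 3 then bounds her gap in round $W$ by $\varepsilon+6\theta=2\varepsilon$. So round $W$ is settled.

**Size of the bounds.** We have $m=O(N^3/\kappa)$, $S=O(N^6/\kappa)$ and $B=\tilde O(NK)$. Therefore
$$L=\tilde O(Q'N^{17}K\kappa^{-3}),\qquad w=\tilde O(N^{10}K^2\varepsilon^{-4}),\qquad D=\tilde O(Q'N^{28}K^3\varepsilon^{-4}\kappa^{-3}).$$
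Substituting gives the two stated bounds.

A player stores $w$ observations, $O(S)$ strategies and estimates, $O(m)$ strings, a few counters, and the state of `Solve`. Apart from running `Solve`, she performs only elementary operations on these data. With Proposition 1, this gives the bounds on memory and computation. ∎

### A.7 Proof of Lemma 5

Let $\tau=\varepsilon/6$. The $n$-player games of $\mathcal G$ lie in the unit ball of a normed space of dimension at most $d$. They therefore have a $\tau$-cover $V$ of size at most $(3/\tau)^d$. The learner repeats the following steps.

1. Let $\mu_i(x)_k$ be the lower median of the values $v_i(x)_k$ over the games remaining in $V$. This function is continuous in $x$. By Kakutani's theorem, there is a profile $x$ such that $x_i$ maximizes $\langle\cdot,\mu_i(x)\rangle$ for every $i$. Choose one.
2. Estimate each true value $v_i(x)_k$ to within $\tau$, by repeatedly querying $(k,a_{-i})$ with $a_{-i}\sim x_{-i}$.
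3. If every estimate is within $2\tau$ of its median, output $x$. Otherwise, delete from $V$ each game that differs from some estimate by more than $2\tau$.

Suppose that all estimates are within $\tau$ of the truth. The cover element nearest to the true game is never deleted, and each deletion step removes at least half of $V$. The learner thus stops within $I=1+\lceil d\log_2(3/\tau)\rceil$ iterations, and we cut it off there in any case. When it stops, $\|\mu_i(x)-v_i(x)\|\le3\tau$, so $g_i(x)\le6\tau=\varepsilon$.

By Azuma–Hoeffding, $O(\tau^{-2}\ln(INK))$ queries per estimate make all estimates good with probability at least $2/3$. ∎

### A.8 Proof of Lemma 6

We use the following result of Rubinstein [18]. There is a constant $\varepsilon_0>0$ such that any randomized algorithm finding an $\varepsilon_0$-equilibrium of every $n$-player two-action game with probability at least $2/3$ needs $2^{\Omega(n)}$ exact payoff queries. Set $\varepsilon=\varepsilon_0/5$.

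Given such a game $f$ and an action $k^\star\in\{1,2\}$, add a player $0$ whose payoff is always zero. Each other player $i$ has mean payoff $0$ if $a_0=k^\star$, and $(1+f_i(a_1,\dots,a_n))/2$ otherwise. Our class consists of all these games and their renumberings.

**Centralized learning.** The profile in which everyone plays $k^\star$ is an exact equilibrium and yields only zeros. The other constant profile yields a nonzero payoff with probability at least $1/2$ per query. Querying each constant profile twice identifies $k^\star$ with probability at least $3/4$.

**Lower bound.** Fix a rule as in the statement, and fix initial states. Player $0$ always observes zero, so the law of $\pi_0(T)$ depends on neither $f$ nor $k^\star$. Choose $k^\star$ so that, with probability at least $1/2$, she gives weight at least $1/2$ to the other action.

With probability at least $0.4$, this happens and $\pi(T)$ is an $\varepsilon$-equilibrium. The strategies of the remaining players then form a $4\varepsilon$-equilibrium of $f$.

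Simulating the rule without noise takes at most $T$ queries to $f$. Run three independent simulations, estimate the three candidates' gaps with $\mathrm{poly}(n)$ further queries, and keep the best. This finds a $5\varepsilon$-equilibrium of $f$ with probability at least $2/3$. Hence $T=2^{\Omega(n)}$. ∎

## B Additional Subroutines

It remains to construct `Solve` from an $(\varepsilon,Q)$-learner. Let $\rho=\lceil\log_2(2/\beta)\rceil$ and $\nu=\lceil32\theta^{-2}\ln(4\rho NK/\beta)\rceil$.

> **Algorithm 5: `Solve`**
>
> 1. Run the learner $\rho$ times, obtaining $\rho$ candidate profiles.
> 2. Round each strategy $y_i$ into $\mathcal X$: give action $k$ the mass $(1+\lfloor(G-K)y_{i,k}\rfloor)/G$, and give any remaining mass to action $1$.
> 3. For each rounded candidate $y$, player $i$ and action $k$, estimate $v_i(y)_k$ from $\nu$ queries $(k,a_{-i})$ with $a_{-i}\sim y_{-i}$.
> 4. Return the candidate whose largest estimated gap is smallest.

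We add dummy queries so that the total is exactly $Q'=\rho(Q+NK\nu)$.

With probability at least $1-3^{-\rho}\ge1-\beta/2$, some candidate is an $\varepsilon$-equilibrium. Each rounded entry is at least $(1-K/G)y_{i,k}$, so rounding moves each strategy by at most $K/G$ in total variation. It therefore changes each gap by at most $2NK/G\le\theta$.

By Azuma–Hoeffding, with probability at least $1-\beta/2$ all estimates are within $\theta/4$ of the truth. All estimated gaps are then within $\theta/2$ of the true gaps. On these two events, the returned profile is an $(\varepsilon+2\theta)$-equilibrium, as required.
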